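\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SOSP}{\mathrm{SOSP}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Sharp Rank Threshold for Computing Second-Order Stationary Points of the Low-Rank Max-Cut SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
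In this paper we determine the complexity of computing a second-order $\epsilon$-stationary point, with $\epsilon$ written in binary, of the rank-$k$ Burer--Monteiro factorization of the max-cut SDP on $n$ vertices. Rank reduction solves the problem in polynomial time if $n<(k+1)(k+2)/2$. We prove that it is PLS-complete at every other rank $k\ge2$. For $2\le k\le n^{1/2-\delta}$ it remains PLS-complete on unweighted graphs, where it is also PLS-hard to come within distance $n^{1/2-\delta}$ of an exact second-order stationary point. For products of Stiefel manifolds we locate the threshold up to an additive $n^\delta$.
\end{abstract}

\noindent{\bf Keywords:} Riemannian optimization, Burer--Monteiro factorization, Stiefel manifold, second-order stationary point, PLS-completeness.

\section{Introduction}

Low-rank semidefinite programs are a central application of Riemannian optimization. They arise in max-cut, community detection and the synchronization of rotations; see \cite{BM,Bou,MMMO}. The model studied here is
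\begin{equation}\label{eq:model}
\min\ f_C(V):=\ip{C}{VV^\top},\quad\text{subject to } V_iV_i^\top=I_d,\quad i=1,\dots,n,
\end{equation}
where $V\in\R^{dn\times k}$ consists of the blocks $V_i\in\R^{d\times k}$. For $d=1$ the feasible set is a product of spheres, and \eqref{eq:model} is the low-rank max-cut SDP. For $d\ge2$ it is a product of Stiefel manifolds, and \eqref{eq:model} is the low-rank max-orthogonal-cut SDP.

Most of the theory of \eqref{eq:model} concerns its second-order stationary points. By the bound of Barvinok and Pataki \cite{Bar,Pat}, the underlying SDP has a solution whose rank $r$ satisfies $r(r+1)\le nd(d+1)$. If $k(k+1)>nd(d+1)$, then for almost every $C$ all second-order stationary points are optimal \cite{BVB}. Smoothed versions of this result appear in \cite{PJB,CM}, and its limits are described in \cite{WW,OSV}. At much smaller ranks these points still obey Grothendieck-type inequalities \cite{MMMO,Gro}.

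On the algorithmic side, Zhang and Zhang \cite{ZZ} showed that a cubic regularized Newton's method finds a second-order $\epsilon$-stationary point on a compact manifold in $\mathcal O(\epsilon^{-3/2})$ iterations; see also \cite{ABBC}, and \cite{BAC} for trust regions. They proved superlinear convergence near a suitably regular minimizer, and observed it on instances of \eqref{eq:model}. Their global bound is exponential in the number of digits requested, and their local bounds apply only once the iterates are near their limit. The SDP itself, in contrast, is solvable in time polynomial in $\log(1/\epsilon)$. It is therefore natural to ask at which ranks the same is possible for second-order stationarity in \eqref{eq:model}, and whether the vicinity of a second-order stationary point can always be reached quickly.

Existing hardness results do not answer these questions. Oracle lower bounds such as \cite{CDHS} do not apply to an explicitly given quadratic. Finding first- and second-order stationary points is known to be complete for the local search class PLS in several settings \cite{HZ,KPK,KPP}, but those reductions use objectives specified by general programs. For explicit quadratics over a box, finding a KKT point is complete for the subclass CLS \cite{FGHS}, even with two negative eigenvalues \cite{Land}. Model \eqref{eq:model} is more rigid. It has no inequality constraints, its cost is linear in the Gram matrix, and for $d=1$ every cut is already a first-order stationary point.

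In this paper we answer both questions. For $d=1$ and $k\ge2$, finding a second-order $\epsilon$-stationary point is
\[
\text{polynomial if }\ n<\tfrac{(k+1)(k+2)}2,\qquad\quad \text{PLS-complete if }\ n\ge\tfrac{(k+1)(k+2)}2
\]
(Theorem \ref{thm:main}). The first half follows from classical rank reduction; the second half is our main result. For $k\le n^{1/2-\delta}$, hardness persists on unweighted graphs, and even a very coarse approximation of an exact second-order stationary point is PLS-hard to find (Theorem \ref{thm:unweighted}). On an unweighted graph, a locally maximal cut is found by at most $n^2$ flips, and the SDP is tractable. Thus, unless all of PLS is solvable in polynomial time, the intermediate ranks are harder than both extremes. This includes the rank-two relaxation of \cite{BMZ}. For fixed $d\ge2$, the transition occurs within $n^\delta$ of $k=\sqrt{nd(d+1)}$ (Theorem \ref{thm:stiefel}).

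The main difficulty is that \emph{every} approximate second-order stationary point must encode a solution, however poor its objective value. At the threshold this has to be achieved without a single spare variable. We do so through a second-order duality between $k+1$ unit vectors in $\R^k$ and the linear dependence among them.

\textbf{Organization.} Section \ref{sec:prelim} collects the optimality conditions and defines the search problem. Section \ref{sec:maxcut} contains the reductions for the max-cut SDP. Section \ref{sec:stiefel} treats Stiefel manifolds, and Section \ref{sec:conclusion} lists what remains open. Two technical proofs are in the appendices.

\textbf{Notations.} Norms are Euclidean or Frobenius, $A\circ B$ is the entrywise product of matrices, and $\sym A=(A+A^\top)/2$. For $Z$ of full row rank, $\polar(Z)=(ZZ^\top)^{-1/2}Z$. Single rows are written in lower case and treated as vectors in $\R^k$. Each quantitative statement comes with a number $H\ge2$ that bounds its dimensions and the magnitudes of its data. We write $\Os(a)$ for a quantity of norm at most $H^ca$, where the constant $c$ depends at most on $d$. A positive parameter is \emph{small} if it is at most $H^{-c'}$, and \emph{large} if it is at least $H^{c'}$, for a sufficiently big constant $c'$.

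\section{Second-Order Stationarity}\label{sec:prelim}

This section records the optimality conditions, three stability properties, and the facts about local search that we need. Until the end of a reduction we allow blocks of different sizes. Thus $\cM$ is the set of matrices with $k$ columns whose blocks $V_i$ have orthonormal rows, equipped with the Frobenius metric.

\subsection{The Optimality Conditions}

The tangent projection at $V$ is $(\Proj Z)_i=Z_i-\sym(Z_iV_i^\top)V_i$. For a smooth function $F$ and a tangent vector $\xi$,
\begin{equation}\label{eq:general}
\grad F=\Proj\nabla F,\qquad
\Hess F[\xi,\xi]=\nabla^2F[\xi,\xi]-\sum_i\ip{\sym((\nabla F)_iV_i^\top)}{\xi_i\xi_i^\top};
\end{equation}
see \cite{Bou}. Along any smooth curve $V(t)$ in $\cM$,
\begin{equation}\label{eq:curve}
\tfrac{d}{dt}F=\ip{\grad F}{\dot V},\qquad \tfrac{d^2}{dt^2}F=\Hess F[\dot V,\dot V]+\ip{\grad F}{\ddot V}.
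\end{equation}
Suppose that $F(V)=\phi(X)$ with $X=VV^\top$. Put $S=\nabla\phi(X)-\Lambda$, where $\Lambda$ is the block-diagonal part of $\sym(\nabla\phi(X)X)$. Then \eqref{eq:general} becomes
\begin{equation}\label{eq:gram}
\grad F=2SV,\qquad \Hess F[\xi,\xi]=2\ip{S}{\xi\xi^\top}+\nabla^2\phi[\dot X,\dot X],\qquad \dot X=V\xi^\top+\xi V^\top.
\end{equation}

\begin{definition}[$\epsilon$-Critical Point]
A point $V\in\cM$ is $\epsilon$-critical for $F$ if $\|\grad F(V)\|\le\epsilon$ and $\Hess F(V)\succeq-\epsilon I$.
\end{definition}

The $0$-critical points are the exact second-order stationary points. The definition in \cite{ZZ} has the tolerance $\sqrt\epsilon$ on the Hessian. Replacing $\epsilon$ by $\epsilon^2$ shows that both definitions lead to the same complexity when $\epsilon$ is written in binary.

\subsection{Stability Properties}

\begin{lemma}[Transfer]\label{lem:transfer}
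Let $V$ be $\epsilon$-critical for $F$.
\begin{enumerate}
\item[(i)] If some blocks are frozen, the others remain $\epsilon$-critical. If a function with first and second derivatives $\Os(\rho)$ is added to $F$, then $V$ remains $\Os(\epsilon+\rho)$-critical.
\item[(ii)] If $F$ is a quadratic polynomial with coefficients $\Os(1)$, then every point of $\cM$ within distance $\rho$ of $V$ is $\Os(\epsilon+\rho)$-critical.
\item[(iii)] Let $V=\iota(V')$, where $\iota$ maps a neighbourhood of $V'$ in another such manifold into $\cM$, with first and second derivatives $\Os(1)$. Then $V'$ is $\Os(\epsilon)$-critical for $F(\iota(\cdot))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend the Hessian by zero on the normal space. By \eqref{eq:general}, the gradient and the extended Hessian are linear in $(\nabla F,\nabla^2F)$, with coefficients that are polynomials of bounded degree in $V$. This gives (i) and (ii). For (iii), apply \eqref{eq:curve} to the images of the unit-speed geodesics through $V'$.
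\end{proof}

\begin{lemma}[Linear Costs]\label{lem:linear}
Let $U$ be a block with $r<k$ rows, and let $\|Z\|$ and $1/\sigma_r(Z)$ be $\Os(1)$. If $U$ is $\epsilon$-critical for $\ip{Z}{\cdot}$ and $\epsilon$ is small, then $U=-\polar(Z)+\Os(\epsilon)$.
\end{lemma}
\begin{proof}
Choose a unit vector $\theta$ with $U\theta=0$. Every matrix $a\theta^\top$ is tangent, so \eqref{eq:general} gives $T:=\epsilon I-\sym(ZU^\top)\succeq0$. The gradient condition gives $Z=-TU+\Os(\epsilon)$. Hence $\sigma_r\ge\sigma_r(Z)/2$ on the segment from $Z$ to $-TU$, and the derivative of the polar map is $\Os(1)$ there. In particular $T\succ0$, so $\polar(-TU)=-U$.
\end{proof}

The next lemma is a quantitative form of the familiar argument for rank-deficient points \cite{JBAS,BVB,PJB}.

\begin{lemma}[Near Rank Deficiency]\label{lem:deficient}
Let $\phi$ be quadratic with coefficients $\Os(1)$, and let $V$ be $\epsilon$-critical for $\phi(VV^\top)$. Then $\lambda_{\min}(S)\ge-\Os(\epsilon+\|V\theta\|)$ for every unit vector $\theta\in\R^k$.
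\end{lemma}
\begin{proof}
For a unit vector $z$, take $\xi=\Proj(z\theta^\top)=z\theta^\top+\Os(\|V\theta\|)$. Then $\dot X=\Os(\|V\theta\|)$, and \eqref{eq:gram} yields $-\epsilon\le2z^\top Sz+\Os(\|V\theta\|)$.
\end{proof}

\subsection{The Search Problem and Local Max-Cut}

Fix $d$ and a rank function $k=k(n)$ that is computable in time polynomial in $n$ and satisfies $d\le k\le dn$.

\begin{definition}[The Problem $\SOSP_d(k)$]
Given a rational symmetric matrix $C$ of order $dn$ and a rational $\epsilon\in(0,1]$, both in binary, find a rational $\epsilon$-critical point of \eqref{eq:model}.
\end{definition}

The class PLS \cite{JPY} consists of the search problems that reduce to finding a local optimum when feasibility, a starting solution, integer costs and improving neighbours are computable in polynomial time. The following upper bounds use standard arguments, which are given in Appendix \ref{app:upper}.

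\begin{proposition}\label{prop:upper}
$\SOSP_d(k)$ belongs to PLS. Its instances with $nd(d+1)<(k+1)(k+2)$ are solvable in polynomial time.
\end{proposition}

Let $w_{ij}=w_{ji}$ be nonnegative integer weights on $m$ vertices, with $w_{ii}=0$. A vector $s\in\{\pm1\}^m$ is a \emph{locally maximal cut} if $s_i\sum_jw_{ij}s_j\le0$ for all $i$. Sch\"affer and Yannakakis \cite{SY} proved that finding one is PLS-complete.

We assume throughout that every weighted degree $\Delta_i=\sum_jw_{ij}$ is odd. To arrange this, double the weights, take two copies of the graph, and join each vertex to its copy by an edge of weight one. A locally maximal cut of the new graph satisfies $2s_i\sum_jw_{ij}s_j\le1$ on the first copy, so it solves the original instance.

Second-order conditions tend to force a multilinear function to a vertex, a phenomenon known from potential games \cite{KPT}. We use it in the following form.

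\begin{lemma}[Rounding]\label{lem:round}
Fix a unit vector $e\in\R^k$, where $k\ge2$. For unit vectors $v_1,\dots,v_m$ put $x_i=\ip{e}{v_i}$ and
\[
P=\sum_{i<j}w_{ij}x_ix_j .
\]
If $(v_i)$ is $\eta$-critical for $P$ and $\eta$ is small, then $|x_i|\ge\frac12$ for all $i$, and $s=\sign(x)$ is a locally maximal cut.
\end{lemma}
\begin{proof}
Let $h_i=\sum_jw_{ij}x_j$ and $t_i=1-x_i^2$. The conditions for the single row $v_i$ give
\begin{equation}\label{eq:onerow}
|h_i|\sqrt{t_i}\le\eta,\qquad x_ih_i\le\eta.
\end{equation}
If $w_{ij}\ge1$, move $v_i$ and $v_j$ along great circles with velocities $e-x_iv_i$ and $-(e-x_jv_j)$. The second derivative of $P$ is $-2w_{ij}t_it_j-t_ix_ih_i-t_jx_jh_j$, and it is at least $-2\eta$. Together with \eqref{eq:onerow}, this gives $t_it_j\le2\eta$.

Suppose that $t_i>\sqrt\eta$. Then $t_j\le2\sqrt\eta$ for each neighbour $j$ of $i$. Since $\Delta_i$ is odd, $h_i$ is within $\Os(\sqrt\eta)$ of an odd integer, so $|h_i|\ge\frac12$. Now \eqref{eq:onerow} gives $t_i\le4\eta^2$, a contradiction. Therefore $x=s+\Os(\sqrt\eta)$. By \eqref{eq:onerow}, the integer $s_i\sum_jw_{ij}s_j$ is at most $\Os(\sqrt\eta)<1$.
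\end{proof}

\section{The Low-Rank Max-Cut SDP}\label{sec:maxcut}

\subsection{The Basic Reduction and Its Analysis}

The function $P$ is not of the form $f_C$. Our first step is to show that $f_C$ can simulate certain convex quadratics in the Gram matrix. We allow general blocks here, for later use in Section \ref{sec:stiefel}. Consider
\begin{equation}\label{eq:Q}
Q(V)=\sum_{l=1}^pc_l\,\|\sym(B_lY_l^\top)\|^2,\qquad Y_l=A_lV,\qquad \tfrac1H\le c_l\le H.
\end{equation}
Here $B_l$ is either a single row or a whole block of $V$, and it has fewer than $k$ rows. The matrix $A_l$ is fixed, and $Y_l$ has the same shape as $B_l$. When $B_l$ is a single row, the term is a squared inner product.

\begin{proposition}[One New Block per Square]\label{prop:squares}
Add a block $U_l$ of the same shape as $B_l$ for each $l$. For a large integer $M$, let
\begin{equation}\label{eq:F}
F(V,U)=\sum_{l=1}^pc_l\,\|MB_l+Y_l+MU_l\|^2 .
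\end{equation}
Then $F$ has the form $f_C$, and $C$ is entrywise nonnegative if all the $A_l$ are. If $(V,U)$ is $(1/M)$-critical for $F$, then $V$ is $\Os(1/M)$-critical for $Q$, with a hidden factor independent of $M$.
\end{proposition}
\begin{proof}
Expanding the squares proves the first assertion. Put $Z_l=B_l+Y_l/M$, whose singular values lie in $[\frac12,2]$. The point $(V,U)$ is $M^{-3}$-critical for $F/M^2=\sum_lc_l\|Z_l+U_l\|^2$. On the manifold, this function depends on $U_l$ only through $2c_l\ip{Z_l}{U_l}$. Lemma \ref{lem:linear} gives $U_l=-\polar(Z_l)+\Os(M^{-3})$.

Apply Lemma \ref{lem:transfer}(ii), and then (iii) with $\iota(V)=(V,(-\polar Z_l)_l)$. After multiplying by $M^2$, we find that $V$ is $\Os(1/M)$-critical for
\[
F(\iota(V))=\sum_lc_l\big\|M\big((I+T_l)^{1/2}-I\big)\big\|^2,\qquad T_l=\frac2M\sym(B_lY_l^\top)+\frac1{M^2}Y_lY_l^\top .
\]
The matrix $T_l$ and its first two derivatives in $V$ are $\Os(1/M)$. By the binomial series, $M((I+T_l)^{1/2}-I)-\sym(B_lY_l^\top)$ and its first two derivatives are also $\Os(1/M)$. Lemma \ref{lem:transfer}(i) completes the proof.
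\end{proof}

Since $Q$ is convex in the Gram matrix, any hardness has to come from the rank. We exploit the rank by filling $\R^k$ with an orthonormal basis.

\begin{definition}[Frame Penalty]
Let $E\in\R^{k\times k}$ have rows $e_1,\dots,e_k$, grouped into blocks. A frame penalty is a function $Q_0(E)$ of the form \eqref{eq:Q}, with $c_l=1$ and $0/1$ matrices $A_l$, that equals $\psi(EE^\top-I)$ for a nonnegative quadratic form $\psi$. We require $\|D\|^2=\Os(\psi(D))$ for every symmetric $D$ with zero diagonal blocks.
\end{definition}

For spheres we always take $Q_0=\sum_{a<b}\ip{e_a}{e_b}^2$, which has $k(k-1)/2$ terms. This is essentially the frame potential of Benedetto and Fickus \cite{BF}.

\begin{proposition}[Basic Reduction]\label{prop:basic}
Let $k\ge2$. From weights $w$ and a frame penalty with $p$ terms, one can construct in polynomial time a function $f_C$ on at most $p+(m+1)k+m^2$ blocks, and a tolerance $\epsilon$, with the following properties. The entries of $C$ and the number $1/\epsilon$ are nonnegative integers of magnitude $\Os(1)$. There are distinguished rows $e_1,v_1,\dots,v_m$ such that, at every $\epsilon$-critical point, the numbers $x_i=\ip{e_1}{v_i}$ satisfy $|x_i|\ge\frac12$ and their signs form a locally maximal cut.
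\end{proposition}
\begin{proof}
Take the frame $E$ and $m$ further unit rows $v_i$. For a large integer $K$, let $Q=KQ_0+Q_1$, where
\begin{equation}\label{eq:Q1}
Q_1=\sum_{i<j}w_{ij}\ip{e_1}{v_i+v_j}^2+\sum_i\Delta_i\sum_{a=2}^k\ip{e_a}{v_i}^2=2P+\sum_i\Delta_i\|Ev_i\|^2
\end{equation}
and $P$ is formed with $e=e_1$. Consider a $(1/K)$-critical point of $Q$.

Freezing the $v_i$ shows that $E$ is $\Os(1/K)$-critical for $Q_0$. Let $S$ be the matrix in \eqref{eq:gram} for $Q_0$, so that $SE=\Os(1/K)$. If $\sigma_k(E)\ge K^{-1/2}$, then $S=\Os(K^{-1/2})$, because $E$ is square. Otherwise Lemma \ref{lem:deficient} gives $\lambda_{\min}(S)\ge-\Os(K^{-1/2})$. The matrix $D=EE^\top-I$ has zero diagonal blocks, so in both cases
\[
2\psi(D)=\ip{\nabla\psi(D)}{D}=\ip{S}{D}=\ip{SE}{E}-\tr S\le\Os(K^{-1/2}).
\]
Hence $\|E^\top E-I\|=\|D\|=\Os(K^{-1/4})$. Now freeze $E$. By \eqref{eq:Q1} and Lemma \ref{lem:transfer}(i), the rows $v_i$ are $\Os(K^{-1/4})$-critical for $P$. Lemma \ref{lem:round} applies once $K$ is a suitable fixed power of $H$.

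Finally, apply Proposition \ref{prop:squares} to $Q$, omitting the terms of weight zero. Take $\epsilon=1/M$, where $M$ is a fixed power of $K$ for which that proposition yields $(1/K)$-criticality. The number of blocks is at most $k+m+p+\binom m2+m(k-1)$.
\end{proof}

This already proves PLS-hardness for every fixed $k\ge2$.

\subsection{Reaching the Barvinok--Pataki Bound}

At the threshold we have $\frac{(k+1)(k+2)}2=(k+1)+\binom{k+1}2$ rows. That is enough for $k+1$ unit vectors and one square for each pair of them. Let $W$ be a symmetric matrix of order $k+1$, with zero diagonal and off-diagonal entries in $[1/H,2]$. Define
\[
Q_W(V)=\sum_{a<b}\frac{\ip{v_a}{v_b}^2}{W_{ab}},\qquad R_W(z)=\sum_{a,b}W_{ab}z_a^2z_b^2,
\]
where $v_1,\dots,v_{k+1}\in\R^k$ and $z\in\R^{k+1}$ are unit vectors. The vectors $v_a$ cannot be mutually orthogonal. The next result shows that the linear dependence among them inherits their second-order optimality.

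\begin{proposition}[Second-Order Duality]\label{prop:dual}
Let $V$ be $\epsilon$-critical for $Q_W$, with $\epsilon$ small. Then $V$ has rank $k$, and a unit vector $z$ with $V^\top z=0$ is $\Os(\sqrt\epsilon)$-critical for $-R_W$.
\end{proposition}
\begin{proof}
We use \eqref{eq:gram} with $\phi(X)=\frac12\sum_{a\ne b}X_{ab}^2/W_{ab}$. Then $S_{ab}=X_{ab}/W_{ab}$ for $a\ne b$, and
\[
\lambda:=-\tr S=\sum_{a\ne b}X_{ab}^2/W_{ab}=\Os(1).
\]

\textbf{[Step 1.]} \emph{The rank.} Since $X$ is singular, $\|X-I\|\ge1$, and so $\lambda\ge\frac12$. Thus $\lambda_{\min}(S)\le-1/(2k+2)$, and Lemma \ref{lem:deficient} gives $1/\sigma_k(V)=\Os(1)$.

\textbf{[Step 2.]} \emph{The gradient.} Let $\Pi=V(V^\top V)^{-1}V^\top=I-zz^\top$. From $SV=\Os(\epsilon)$ we get $S\Pi=\Os(\epsilon)$. Since $S$ is symmetric with trace $-\lambda$, it follows that
\begin{equation}\label{eq:SX}
S=-\lambda zz^\top+\Os(\epsilon),\qquad X=I-\lambda\,W\circ zz^\top+\Os(\epsilon).
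\end{equation}
The equation $Xz=0$ now gives
\begin{equation}\label{eq:eig}
(W\circ zz^\top)z=z/\lambda+\Os(\epsilon),\qquad R_W(z)=1/\lambda+\Os(\epsilon).
\end{equation}
As $\nabla R_W(z)=4(W\circ zz^\top)z$, the Riemannian gradient of $R_W$ is $\Os(\epsilon)$.

\textbf{[Step 3.]} \emph{The Hessian.} Fix a unit vector $\zeta\perp z$, and set
\[
B=z\zeta^\top+\zeta z^\top,\qquad D=W\circ B,\qquad \beta=\ip BD\ge0,\qquad\alpha=\|V^\top\zeta\|^2=\zeta^\top X\zeta.
\]
Differentiate $R_W=\ip{zz^\top}{W\circ zz^\top}$ twice along the great circle with velocity $\zeta$. By \eqref{eq:SX} and \eqref{eq:eig},
\begin{equation}\label{eq:HessR}
\Hess R_W[\zeta,\zeta]=2\beta+4\zeta^\top(W\circ zz^\top)\zeta-4R_W(z)=2\Big(\beta-\frac{2\alpha}\lambda\Big)+\Os(\epsilon).
\end{equation}
To bound the right-hand side, we test $\Hess Q_W$ in the direction
\[
\xi=(I-\tfrac12\Pi)DV(V^\top V)^{-1}=\Os(1).
\]
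It satisfies
\begin{equation}\label{eq:lift}
V\xi^\top+\xi V^\top=D\Pi+\Pi D-\Pi D\Pi=D-(z^\top Dz)zz^\top .
\end{equation}
By \eqref{eq:eig}, $z^\top Dz=2\zeta^\top(W\circ zz^\top)z=\Os(\epsilon)$. The diagonal of $D$ is zero, so $\xi$ is within $\Os(\epsilon)$ of the tangent space. Substitute $\Proj\xi$ into \eqref{eq:gram}, and note that $\sum_{a\ne b}D_{ab}^2/W_{ab}=\beta$. This yields
\[
\beta-2\lambda\|\xi^\top z\|^2\ge-\Os(\epsilon).
\]
On the other hand, \eqref{eq:lift} gives $\beta/2=\zeta^\top Dz=\ip{V^\top\zeta}{\xi^\top z}$. By the Cauchy--Schwarz inequality,
\[
\frac{\beta^2}4\le\alpha\|\xi^\top z\|^2\le\frac{\alpha\beta}{2\lambda}+\Os(\epsilon).
\]
If $\beta>2\alpha/\lambda$, then $(\beta-2\alpha/\lambda)^2\le\beta(\beta-2\alpha/\lambda)\le\Os(\epsilon)$. In every case, \eqref{eq:HessR} is at most $\Os(\sqrt\epsilon)$.
\end{proof}

In the variables $z_a^2$, the function $R_W$ is a weighted version of the Motzkin--Straus program \cite{MS}. We now choose weights for which it encodes a cut. Suppose that $k+1\ge2m$. Divide the $k+1$ indices into $m$ pairs $\{(i,+),(i,-)\}$ and $k+1-2m$ singletons, and call these sets \emph{groups}. For a small $\gamma$, put
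\[
W_{(i,+),(i,-)}=\gamma^2,\qquad W_{(i,s),(j,t)}=1-\gamma\,st\,w_{ij}\quad(i\ne j),
\]
and let all other off-diagonal entries be $1$. Then the off-diagonal entries lie in $[\gamma^2,2]$.

\begin{lemma}\label{lem:MS}
If $z$ is $\gamma^2$-critical for $-R_W$, then the signs of $y_i=z_{(i,+)}^2-z_{(i,-)}^2$ form a locally maximal cut.
\end{lemma}
\begin{proof}
In this proof the hidden factors do not depend on $\gamma$. Let $z_g$ be the part of $z$ in group $g$, and let $q_g=\|z_g\|^2$. There are $r=k+1-m$ groups, so $A:=\sum_gq_g^2\ge1/r$. On the sphere,
\begin{equation}\label{eq:expand}
-R_W=A-1+2\gamma\sum_{i<j}w_{ij}y_iy_j-2\gamma^2\sum_iz_{(i,+)}^2z_{(i,-)}^2 .
\end{equation}
Hence $z$ is $\Os(\gamma)$-critical for $A$. We have
\[
(\grad A)_g=4(q_g-A)z_g,\qquad \Hess A[\zeta,\zeta]=8\sum_g\ip{z_g}{\zeta_g}^2+4\sum_g(q_g-A)\|\zeta_g\|^2 .
\]
If $q_g\le1/(2r)$ for some $g$, the gradient condition forces $z_g=\Os(\gamma)$. A unit vector supported on $g$ is then within $\Os(\gamma)$ of the tangent space. The Hessian on its projection is at most $-2/r+\Os(\gamma)$, which is impossible. So every $q_g$ exceeds $1/(2r)$, and the gradient condition gives $q_g=A+\Os(\gamma)$. Since $\sum_gq_g=1$, we conclude that $q_g=1/r+\Os(\gamma)$.

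Keep the singletons and the masses $q_i$ fixed, and write the $i$th pair as $\sqrt{q_i}\,(\cos\frac{\theta_i}2,\sin\frac{\theta_i}2)$. Then $A$ is constant and $y_i=q_i\cos\theta_i$. Apply Lemma \ref{lem:transfer}(iii) to this parametrization, and multiply \eqref{eq:expand} by $r^2/(2\gamma)$. By Lemma \ref{lem:transfer}(i), the point $\theta$ is $\Os(\gamma)$-critical for $\sum_{i<j}w_{ij}\cos\theta_i\cos\theta_j$. Lemma \ref{lem:round} in dimension two finishes the proof.
\end{proof}

\begin{theorem}[Sharp Threshold]\label{thm:main}
Instances of $\SOSP_1(k)$ with $n<(k+1)(k+2)/2$ are solvable in polynomial time. If $k\ge2$ and $n\ge(k+1)(k+2)/2$ for all sufficiently big $n$, then $\SOSP_1(k)$ is PLS-complete, even for entrywise nonnegative $C$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:upper}, only hardness remains. Given weights on $m$ vertices, let $n$ be the maximum of $7m^2$ and a constant beyond which the hypothesis holds. Compute $k=k(n)$.

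If $k<2m$, use Proposition \ref{prop:basic}. It needs at most $k^2/2+(m+1)k+m^2\le7m^2$ rows.

If $k\ge2m$, form $W$ as in Lemma \ref{lem:MS} and apply Proposition \ref{prop:squares} to $Q_W$. This uses exactly $(k+1)(k+2)/2\le n$ rows. Take $1/\gamma$ to be a fixed power of $H$, and then $M=1/\epsilon$ to be a sufficiently high fixed power of $1/\gamma$. By Propositions \ref{prop:squares} and \ref{prop:dual}, every $\epsilon$-critical point yields a kernel vector $z$ that is $\gamma^2$-critical for $-R_W$. Gaussian elimination finds a nonzero rational multiple of $z$, and Lemma \ref{lem:MS} reads a locally maximal cut from it.

In both cases, we reach exactly $n$ rows by adding rows that do not occur in the cost.
\end{proof}

We remark that $\|C\|$ and $1/\epsilon$ in these reductions are polynomial in $m$ and $w_{\max}=\max w_{ij}$. Hence, in the hard range, an algorithm whose running time is $(\|C\|/\epsilon)^{o(1)}$ times a polynomial in the input length would find locally maximal cuts in time $w_{\max}^{o(1)}$ times a polynomial.

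\subsection{Removing the Weights}

Local max-cut is hard only when its weights are big. The continuous problem does not need them, because an unweighted graph can generate exponentially weak couplings. For a simple graph $G$, write $f_G(V)=\sum_{\{a,b\}\in E(G)}\ip{v_a}{v_b}$. This is $\frac12f_C$ for the adjacency matrix $C$. The following proposition is proved in Appendix \ref{app:unweighted}.

\begin{proposition}[Simulation of Weights]\label{prop:unweighted}
Let $k\ge2$, and let $f=\sum_{i<j}c_{ij}\ip{v_i}{v_j}$ have $n_0$ rows and $\mu$ nonzero integer coefficients, with $n_0,k,|c_{ij}|\le H$. One can construct in polynomial time a simple graph $G$ on these rows and $\mathcal O(\mu\log^2H)$ new vertices with the following property. For small $\epsilon$, every $\epsilon$-critical point of $f_G$ restricts to an $\Os(\epsilon^{1/4})$-critical point of $f$.
\end{proposition}

\begin{theorem}[Unweighted Graphs]\label{thm:unweighted}
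Fix $0<\delta<\frac12$, and suppose that $2\le k\le n^{1/2-\delta}$ for all sufficiently big $n$.
\begin{enumerate}
\item[(i)] $\SOSP_1(k)$ is PLS-complete when $C$ is restricted to adjacency matrices of simple graphs.
\item[(ii)] Given a simple graph $G$ on $n$ vertices, it is PLS-hard to find a feasible $V$ such that $\|V-V^*\|\le n^{1/2-\delta}$ for some exact second-order stationary point $V^*$ of $f_G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the weights $w$ have encoding length $b\ge m$. For spheres, Proposition \ref{prop:basic} uses $\mathcal O((k+m)^2)$ terms in \eqref{eq:F}, and each involves at most four rows. Its coefficients are integers with $\mathcal O(b+\log k)$ bits. Proposition \ref{prop:unweighted} therefore produces a graph $G_0$ with $\mathcal O((k+m)^2(b+\log k)^2)$ vertices. Choose $n$ to be a sufficiently big polynomial in $b$, depending on $\delta$, and let $k=k(n)$. Then $G_0$ has at most $n/2$ vertices. A tolerance with $\mathcal O(b+\log k)$ bits makes both propositions applicable. Adding isolated vertices proves (i).

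For (ii), attach $J=\lceil25n^{1-2\delta}\rceil$ pendant vertices to each of $e_1,v_1,\dots,v_m$ before adding the isolated ones. We may choose $n$ so that $(m+1)J\le n/2$. At $V^*$, each pendant row equals the negative of its neighbour, by Lemma \ref{lem:linear}. By Lemma \ref{lem:transfer}(iii), the restriction of $V^*$ to $G_0$ is then $0$-critical. Thus the numbers $x_i=\ip{e_1^*}{v_i^*}$ satisfy $|x_i|\ge\frac12$, and their signs form a locally maximal cut.

Now average each family of $J$ pendant rows of $V$. The averages have norm at most one, and lie within $n^{1/2-\delta}/\sqrt J\le\frac15$ of $-e_1^*,-v_1^*,\dots,-v_m^*$. Their inner products determine each $x_i$ to within $\frac25$, and hence determine its sign.
\end{proof}

The input in (ii) is only a graph, with no weights and no tolerance. The permitted error should be compared with the diameter $2\sqrt n$ of the feasible set. Unless all of PLS is solvable in polynomial time, no polynomial-time first phase can always deliver a nearby starting point for a local convergence theorem such as those of \cite{ZZ}.

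\section{The Case of Stiefel Manifolds}\label{sec:stiefel}

A block with $d$ rows carries $d(d+1)/2$ constraints. To approach the Barvinok--Pataki bound, almost every auxiliary block must therefore enforce $d(d+1)/2$ independent orthogonality relations. The following construction achieves this.

\begin{lemma}\label{lem:hankel}
For $k\ge\max\{2,d\}$ there is a frame penalty, with blocks of size $d$ or $1$, that has at most $\frac{k^2}{d(d+1)}+(d+2)k$ terms.
\end{lemma}
\begin{proof}
Divide the rows of $E$ into $t=\lfloor k/d\rfloor$ blocks $E_1,\dots,E_t$ of size $d$, followed by fewer than $d$ single rows. For each single row, include its squared inner product with every earlier row. This takes at most $dk$ terms.

For each $a\ge2$, split the $(a-1)d$ rows preceding $E_a$ into lists of $d+1$ vectors, padding the last list with zero vectors. For a list $b_1,\dots,b_{d+1}$, let $Y'$ have rows $b_1,\dots,b_d$, and let $Y''$ have rows $b_2,\dots,b_{d+1}$. Include the two terms
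\[
\|\sym(E_aY'^\top)\|^2+\|\sym(E_aY''^\top)\|^2 .
\]
They are admissible in \eqref{eq:Q}, since $a\ge2$ implies $k>d$.

Let $X_{ij}$ be the inner product of row $i$ of $E_a$ with $b_j$. The two terms define a nonnegative quadratic form in $X\in\R^{d\times(d+1)}$. If it vanishes, then
\[
X_{ij}=-X_{ji},\qquad X_{i,j+1}=-X_{j,i+1}\qquad(1\le i,j\le d).
\]
It follows that $X_{i,j+1}=X_{i+1,j}$ for $i<d$, so $X$ is constant on antidiagonals. Every antidiagonal contains an entry $X_{ii}$ or $X_{i,i+1}$, and these entries are zero. So the form is positive definite, and it depends only on $d$.

The penalty thus controls every entry of $EE^\top$ outside the diagonal blocks. The number of terms is at most
\[
dk+\sum_{a=1}^t2\Big(\frac{(a-1)d}{d+1}+1\Big)\le\frac{k^2}{d(d+1)}+(d+2)k.\qedhere
\]
\end{proof}

\begin{theorem}[Stiefel Manifolds]\label{thm:stiefel}
Fix $d\ge2$ and $\delta>0$, and let $k_*=\sqrt{nd(d+1)}$. Instances of $\SOSP_d(k)$ with $k\ge k_*-1$ are solvable in polynomial time. If $d\le k\le k_*-n^\delta$ for all sufficiently big $n$, then $\SOSP_d(k)$ is PLS-complete.
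\end{theorem}
\begin{proof}
The upper bounds follow from Proposition \ref{prop:upper}. For hardness, take $n$ polynomial in $m$ such that the hypothesis holds and $n^\delta\ge d(d+1)(m^2+m+d+3)$. Then
\[
n-\frac{k^2}{d(d+1)}=\frac{k_*^2-k^2}{d(d+1)}\ge\frac{n^\delta k_*}{d(d+1)}\ge(m+d+3)k+m^2 .
\]
So Proposition \ref{prop:basic}, with the penalty of Lemma \ref{lem:hankel}, uses at most $n$ blocks. Each has size $d$ or $1$.

Enlarge every single-row block by $d-1$ rows that do not occur in the cost. A great circle through $v$ with velocity $\xi$ lifts to the enlarged block by right multiplication with $\exp(t(v\xi^\top-\xi v^\top))$. Hence every unit-speed geodesic of the original manifold lifts to a curve with velocity and acceleration $\Os(1)$. By \eqref{eq:curve}, an $\epsilon'$-critical point of the enlarged problem restricts to an $\Os(\epsilon')$-critical point of the original one. Choose $\epsilon'$ accordingly, and add unused blocks until there are $n$.
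\end{proof}

The theorem includes $k=d$, which is synchronization over the orthogonal group with a general cost matrix.

\section{Conclusion}\label{sec:conclusion}

We have shown that high-accuracy second-order stationarity for the low-rank max-cut SDP becomes PLS-complete exactly when the Barvinok--Pataki bound stops guaranteeing that the factorization is equivalent to the SDP. In that range, the power of $1/\epsilon$ in the guarantee for cubic regularization cannot be replaced by a power of $\log(1/\epsilon)$, by any algorithm that is polynomial in the data, unless all of PLS is solvable in polynomial time.

These are worst-case statements. They leave intact the guarantees at inverse-polynomial accuracy, and they do not identify the best exponent of $1/\epsilon$ for \eqref{eq:model}. Two windows of ranks also remain open: the last $n^\delta$ ranks below the threshold for $d\ge2$, and the ranks between $n^{1/2-\delta}$ and $\sqrt{2n}$ for unweighted graphs.

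\appendix

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\textbf{[Step 1.]} \emph{Rational points.} Up to the signs of its rows, each block consists of the first $d$ rows of a product of $d$ Householder reflections. Rounding the normals of these reflections gives rational rows that are exactly orthonormal. So from a sufficiently accurate approximation of a feasible point, we can compute in polynomial time a rational feasible point within $2^{-b}$ of it. The encoding length of this point is bounded by a fixed polynomial in $b$ and the dimensions.

\textbf{[Step 2.]} \emph{Descent.} The blockwise polar retraction $\mathrm{Retr}$ is of second order. Hence there is a computable $L\ge1$, polynomial in $n$ and $\|C\|$, such that $\|\Hess f_C\|\le L$ and
\[
\big|f_C(\mathrm{Retr}(V,\xi))-f_C(V)-\ip{\grad f_C}{\xi}-\tfrac12\Hess f_C[\xi,\xi]\big|\le\tfrac L6\|\xi\|^3\qquad(\|\xi\|\le1);
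\]
explicit constants are given in \cite[Section 4]{ZZ}. Suppose that $V$ is not $\epsilon$-critical. Take a step of length $\epsilon/L$ along the negative gradient if its norm exceeds $\epsilon$, and otherwise along a non-ascending direction of curvature below $-\epsilon$. The cost falls by at least $\kappa=\epsilon^3/(3L^2)$.

\textbf{[Step 3.]} \emph{Membership in PLS.} Choose $b$ so that rounding changes the cost by at most $\kappa/2$. The solutions are the rational feasible points within the length bound of Step 1, and their integer cost is $\lfloor2f_C/\kappa\rfloor$. Rational linear algebra decides whether a solution is $\epsilon$-critical, and supplies a direction for Step 2 if it is not. The rounded step is then its only neighbour, and has a smaller integer cost. So all local optima are $\epsilon$-critical.

\textbf{[Step 4.]} \emph{Rank reduction.} Let $N=dn$. Within its affine hull, the feasible set of the SDP contains the unit ball around $I$ and lies in the ball of radius $N$. The ellipsoid method \cite{GLS}, a Cholesky factorization and Step 1 therefore give a rational feasible factor with $N$ columns whose cost is within $\kappa/2$ of the SDP value.

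We remove columns as in \cite{Bar,Pat}. Suppose that the current factor $V$ has $r>k$ columns. We find a rational symmetric matrix $D$ with
\[
V_iDV_i^\top=0\ \text{ for all }i,\qquad\ip{C}{VDV^\top}\le0,\qquad\lambda_{\min}(D)<0 .
\]
If $V\theta=0$ for some $\theta\ne0$, take $D=-\theta\theta^\top$. Otherwise, the equations have a nonzero solution because $r(r+1)>nd(d+1)$, and we choose its sign to satisfy the second condition. The third condition then follows from $\ip{V^\top V}{D}=0$ and $V^\top V\succ0$.

Write $I+D/|\lambda_{\min}(D)|=\Gamma\Gamma^\top$, where $\Gamma$ has $r-1$ columns. The factor $V\Gamma$ is feasible and costs no more than $V$. A nonzero eigenvalue of a rational matrix is at least inverse exponential in a polynomial of its encoding length. So a spectral decomposition to polynomially many bits, followed by Step 1, carries out this update with an increase in cost of at most $\kappa/(4N)$. Step 1 also resets the encoding length in every round.

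After at most $N$ rounds we have $k$ columns, and the cost exceeds the SDP value by less than $\kappa$. By Step 2, this point is $\epsilon$-critical. \qed

\section{Proof of Proposition \ref{prop:unweighted}}\label{app:unweighted}

For an odd number of unit vectors $u_a$ and any unit vector $\theta$,
\begin{equation}\label{eq:parity}
\sum_a\big(1-\ip{u_a}{\theta}^2\big)\ge\sum_a\big(1-|\ip{u_a}{\theta}|\big)\ge1-\Big\|\sum_au_a\Big\| .
\end{equation}
Indeed, the middle sum bounds the distance from $\sum_a\ip{u_a}{\theta}$ to an odd integer. We first reduce to bounded weights, and then remove those.

\textbf{[Step 1.]} \emph{Chains.} Let $L$ be the least even integer with $2^L>3H$. In base $-2$, each $c_{ij}$ is a sum of distinct powers $(-2)^t$ with $0\le t<L$. For each such power, put $\ell=L-t$ and create $\ell$ triples of new unit rows. Let $y_l$ be the sum of the $l$th triple, let $y_0=v_i/4$, and form the cost
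\begin{equation}\label{eq:chain}
\sum_{l=1}^\ell\|2y_l+y_{l-1}\|^2+\ip{y_\ell}{v_j}.
\end{equation}
We have $y_\ell=(-\frac12)^\ell y_0+\frac12\sum_l(-\frac12)^{\ell-l}(2y_l+y_{l-1})$ and $\|v_j\|=1$. Completing the squares shows that \eqref{eq:chain} equals, up to a constant,
\[
\tfrac14(-\tfrac12)^\ell\ip{v_i}{v_j}+\sum_{l=1}^\ell\|r_l\|^2,\qquad r_l=2y_l+y_{l-1}+\tfrac14(-\tfrac12)^{\ell-l}v_j .
\]
Let $F$ be the sum of \eqref{eq:chain} over all chains. Collect the sums of the triples in $y$ and the residuals in $r$. Then
\begin{equation}\label{eq:schur}
F=2^{-L-2}f(V)+\|r\|^2+\text{constant}.
\end{equation}

The equation $r=0$ has a unique solution $y^*=y^*(V)$. It is linear in $V$, and $\|y_l^*\|\le\frac14$ by induction on $l$. Moreover $r=T(y-y^*)$, where $T$ is twice the identity plus a shift. Therefore
\begin{equation}\label{eq:convex}
\|y-y^*\|\le\|r\|,\qquad\ip{\nabla_yF}{y-y^*}=2\|r\|^2 .
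\end{equation}

Expanded in the individual rows, $F$ is a constant plus a graph cost with weights in $\{1,4,8,10\}$. The original rows are pairwise nonadjacent, and their edges have weight one. Each new row has weighted degree at most $44$.

\textbf{[Step 2.]} \emph{To show: at an $\epsilon$-critical point of $F$, $r=\Os(\epsilon^{1/4})$.} Consider one triple $u_1,u_2,u_3$ with sum $y_l$, and let $g=\nabla_{y_l}F$. For tangent vectors supported on this triple,
\[
\Hess F[\xi,\xi]\le10\|\xi_1+\xi_2+\xi_3\|^2-\sum_a\ip{g}{u_a}\|\xi_a\|^2 .
\]
Suppose that $\|g\|\ge\sqrt\epsilon$. By the gradient condition, the sine of the angle between $g$ and each $u_a$ is at most $\sqrt\epsilon$.

We claim that every $\ip{g}{u_a}$ is negative. If, say, $\ip{g}{u_1}>0$, choose a unit vector $\theta\perp g$. Let $\xi_1,\xi_2,\xi_3$ be the tangent projections of $2\theta,-\theta,-\theta$. Then $\|\sum_a\xi_a\|\le4\sqrt\epsilon$ and $\|\xi\|^2\le6$, while
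\[
\Hess F[\xi,\xi]\le160\epsilon-\big(4(1-\epsilon)^{3/2}-2\big)\|g\|<-6\epsilon .
\]
This contradicts criticality. Hence $\ip{g}{y_l}\le-3\sqrt{1-\epsilon}\,\|g\|$, and so $\ip{g}{y_l-y_l^*}\le0$.

If instead $\|g\|<\sqrt\epsilon$, then $\ip{g}{y_l-y_l^*}\le4\sqrt\epsilon$. Summing over the triples and using \eqref{eq:convex} gives $\|r\|^2=\Os(\sqrt\epsilon)$. In particular, $\|y_l\|\le\frac12$ for every triple.

\textbf{[Step 3.]} \emph{To show: at such a point, $V$ is $\Os(\epsilon^{1/4})$-critical for $f$.} By \eqref{eq:parity}, each triple satisfies $\Gamma:=\sum_a(I-u_au_a^\top)\succeq\frac12I$. Thus any $b\in\R^k$ is the sum of the three tangent vectors $(I-u_au_a^\top)\Gamma^{-1}b$, each of norm at most $2\|b\|$.

Given a unit tangent vector $\xi$ at $V$, we can therefore choose velocities of size $\Os(1)$ for the triples such that $\dot y=y^*(\xi)$. At the initial point of the resulting geodesic, $\dot r=0$ and $\ddot r=\Os(1)$. So $\|r\|^2$ has first derivative zero and second derivative $2\ip{r}{\ddot r}=\Os(\epsilon^{1/4})$. The claim follows from \eqref{eq:schur} and $2^L=\Os(1)$.

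\textbf{[Step 4.]} \emph{The graph.} Let $\nu=221$. Replace each new row $a$ by $\nu$ \emph{copies} $(a,s)$, $s\in\mathbb Z_\nu$, and $\nu$ \emph{guards}. The edges are as follows.
\begin{itemize}
\item Every copy of $a$ is joined to every guard of $a$.
\item If new rows $a<b$ were adjacent with weight $\omega$, then $(a,s)$ is joined to $(b,s+t)$ for $0\le t<\omega$.
\item An original row that was adjacent to $a$ is joined to all copies of $a$.
\end{itemize}
The resulting graph $G$ is simple and has at most $6\nu\mu L^2$ new vertices. Let $\iota$ be the linear map that keeps the original rows, assigns $u_a$ to all copies of $a$, and assigns $-u_a$ to its guards. Then $f_G(\iota(\cdot))=\nu F+\text{constant}$.

\textbf{[Step 5.]} \emph{To show: every $\epsilon$-critical point of $f_G$ is within $\Os(\epsilon)$ of $\iota$ applied to a feasible point.} The cost $f_G$ is linear in each row. Call its coefficient, which is the sum of the neighbouring rows, the \emph{field} of that row.

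Fix $a$. All its guards have the same field $h$, the sum of its copies. Choose a guard $u'$ and a unit vector $\theta\perp u'$. For a copy $u$, put $\tau=1-\ip{u}{\theta}^2$. Move $u'$ with velocity $\theta$, and move $u$ with velocity $-(\theta-\ip{u}{\theta}u)/(2\nu)$. The field of $u$ has norm at most $2\nu$, so
\[
-2\epsilon\le-\frac\tau\nu+\|h\|+\frac{2\nu\tau}{4\nu^2}=\|h\|-\frac\tau{2\nu}.
\]
Sum this over the $\nu$ copies. Since $\nu$ is odd, \eqref{eq:parity} gives $1-\|h\|\le2\nu^2(\|h\|+2\epsilon)$. Hence $\|h\|\ge1/(4\nu^2)$. By Lemma \ref{lem:linear}, every guard of $a$ equals $-h/\|h\|+\Os(\epsilon)$. The field of each copy therefore has norm at least $\nu-1-44=176$.

Let $\rho$ be the greatest distance between two copies of the same row, over all new rows. Two copies of a row have the same guards, the same original neighbours, and equally many neighbours among the copies of any other row. So their fields differ by at most $44\rho$. For nonzero vectors, $\|h_1/\|h_1\|-h_2/\|h_2\|\|\le2\|h_1-h_2\|/\|h_1\|$. Lemma \ref{lem:linear} now gives
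\[
\rho\le\frac{2\cdot44}{176}\,\rho+\Os(\epsilon),
\]
that is, $\rho=\Os(\epsilon)$. Thus all copies of $a$ are within $\Os(\epsilon)$ of one unit vector $u_a$, and all its guards are within $\Os(\epsilon)$ of $-u_a$.

\textbf{[Step 6.]} By Step 5 and Lemma \ref{lem:transfer}(ii) and (iii), the original rows together with the vectors $u_a$ form an $\Os(\epsilon)$-critical point of $F$. Steps 2 and 3 then show that the original rows are $\Os(\epsilon^{1/4})$-critical for $f$. \qed

\end{document}
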